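# Sharp Input Margins for Switching-control Systems with Solvable-plus-compact Linear Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $\dot x=A_{\sigma(t)}x+B_{\sigma(t)}(x)u$ in $\mathbb R^n$, where $\|B_i(x)\|\le\beta\|x\|$ and the mode is drawn independently on each unit time interval with probabilities $\alpha_1,\dots,\alpha_N$. Suppose that $\sum\alpha_iA_i$ is Hurwitz with stability margin $\eta$. If the $A_i$ generate a solvable Lie algebra, a theorem of X. Dai gives exponential stability with probability $1-\varepsilon$ for inputs below an unspecified bound. We prove stability with probability one whenever
$$\beta\|u\|_\infty<c\,\exp\Big(-\frac{(n-1)v}{2\eta}\Big).$$
Here $n\ge2$, the number $v>0$ bounds the variances of the differences of the real weights, and $c>0$ depends only on $n$, $v$ and a bound for $\|A_i\|$. For all $n$ and $v$, and $\eta\le1$, this bound is attained up to a constant factor. The criterion extends to Lie algebras with compact Levi factor, and fails for every other matrix Lie algebra containing the identity. For each family with compact Levi factor we also determine the exact exponential rate of the input margin when a scalar shift sends $\eta$ to $0$. The main tool is a Lyapunov function built from parking functions.

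**Key words.** Switching-control system, stabilizability, Lyapunov exponent, input margin, parking function

**AMS subject classifications.** 93C15, 93D09, 37H15, 34D08

## 1. Introduction

Give $\mathbb R^n$ and $\mathbb C^n$ their Euclidean norms, and let $\mathcal A=\{A_1,\dots,A_N\}\subset\mathbb R^{n\times n}$. This paper is about the size of the inputs $u$ that preserve the stability of
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}(x(t))u(t),\qquad \|B_i(x)\|\le\beta\|x\|,\tag{1.1}$$
where the maps $B_i\colon\mathbb R^n\to\mathbb R^{n\times m_i}$ are continuous.

Let $\Sigma_N^+=\{1,\dots,N\}^{\mathbb N}$, with shift $\theta$. A positive probability vector $\vec\alpha$ defines a Bernoulli measure $\mathbb P$ on $\Sigma_N^+$, with expectation $\mathbb E$. A sequence $\iota\in\Sigma_N^+$ defines the signal $\sigma_\iota(t)=\iota_k$ for $k-1<t\le k$. We write $\Phi_\iota(t,s)$ for the transition matrix of $\dot x=A_{\sigma_\iota(t)}x$, and $\lambda$ for the largest real part of an eigenvalue of $\bar A=\sum\alpha_iA_i$.

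A *$\delta$-trajectory* is a locally absolutely continuous function $x$ with
$$\|\dot x(t)-A_{\sigma_\iota(t)}x(t)\|\le\delta\|x(t)\|\quad\text{for a.e. }t.$$
Solutions of (1.1) with $\beta\|u\|_\infty\le\delta$ are $\delta$-trajectories. All $\delta$-trajectories arise in this way when $B_i(x)=\beta\|x\|I$. Let $G_\delta(\iota,t)$ be the supremum of $\|x(t)\|$ over the $\delta$-trajectories with $\|x(0)\|=1$, and put
$$\Lambda(\delta)=\lim_{t\to\infty}\frac1t\log G_\delta(\iota,t),\qquad \delta_*=\sup\{\delta\ge0:\Lambda(\delta)<0\},\tag{1.2}$$
with $\sup\emptyset=0$. The limit exists and is constant almost surely. We call $\delta_*$ the *input margin*. By Proposition 2.2 below, it is the exact almost sure threshold between stability and instability.

Dai [4, Theorem 1.2] proved the following for a family $\mathcal A$ that generates a solvable Lie algebra and has $\lambda<0$. First, $\Lambda(0)<0$. Second, for each small $\varepsilon>0$, some input bound guarantees exponential stability of (1.1) on a set of signals of probability at least $1-\varepsilon$. He asked whether solvability is needed. This leads to two problems.

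**Question 1.1.** (1) How large is $\delta_*$ in terms of the stability margin $\eta=-\lambda$? (2) For which Lie algebras does $\lambda<0$ imply $\delta_*>0$?

We call a real Lie algebra *amenable* if its quotient by its radical is compact (possibly zero). We call $\mathcal A$ amenable if the Lie algebra it generates is. A *frame* with $r$ blocks is a matrix $\mathbb T\in GL_n(\mathbb C)$ such that all $\mathbb TA_i\mathbb T^{-1}$ are block upper-triangular, with diagonal blocks
$$a_p(i)I+\Omega_p(i),\qquad a_p(i)\in\mathbb R,\quad \Omega_p(i)^*=-\Omega_p(i),\qquad p=1,\dots,r.$$
Every amenable family has a real frame, and every solvable family has a unitary frame with $r=n$ (Lemma 3.1). The functions $a_p$ are the *weights*. Put
$$\bar a_p=\mathbb E\,a_p(\iota_1),\qquad v_{pq}=\operatorname{Var}\big(a_p(\iota_1)-a_q(\iota_1)\big).$$
Then $\lambda=\max_p\bar a_p$. Our main result is the following.

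**Theorem 1.2.** *Let $\mathcal A$ be amenable, with a frame $\mathbb T$ having $r\ge2$ blocks. Let $M\ge1$ bound all $\|A_i\|$ and $\|\mathbb T\|\|\mathbb T^{-1}\|$, and let $v>0$ bound all $v_{pq}$. There is a constant $C=C(r,M,v)$ for which the following hold.*

**(1)** *$\Lambda(0)=\lambda$, and for $0<\delta<e^{-C}$,*
$$\Lambda(\delta)\le\lambda+\frac{(r-1)v}{2(\log(1/\delta)-C)}.$$

**(2)** *If $\lambda=-\eta<0$, then*
$$\delta_*\ge e^{-C}\exp\Big(-\frac{(r-1)v}{2\eta}\Big).\tag{1.3}$$
*There is a Borel set $W$ with $\mathbb P(W)=1$ such that (1.1) is globally exponentially stable for every signal $\sigma_\iota$, $\iota\in W$, and every measurable input with $\beta\|u\|_\infty<\delta_*$.*

The case $r=1$ is elementary: differentiating $\|\mathbb Tx\|^2$ gives $\lambda\le\Lambda(\delta)\le\lambda+M\delta$. The next theorem shows that both the bound and the algebraic hypothesis are optimal.

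**Theorem 1.3.** **(1)** *Let $n\ge2$, $v>0$ and $0<\eta\le1$. There are $n$ real upper-triangular $n\times n$ matrices, of norm at most $\sqrt{nv/2}+2$, such that for uniform $\vec\alpha$ we have $\lambda=-\eta$, $v_{pq}=v$ for $p\ne q$, and*
$$\delta_*\le C(n,v)\exp\Big(-\frac{(n-1)v}{2\eta}\Big).$$

**(2)** *Every non-amenable Lie algebra of real matrices that contains $I$ is generated by a finite family for which, with uniform $\vec\alpha$, $\lambda<0<\Lambda(0)$.*

For an individual family the exponential rate can be found exactly. Call $p$ *dominant* if $\bar a_p=\lambda$.

**Theorem 1.4.** *Let $\mathcal A$ be amenable, and fix $\vec\alpha$ and a real frame. Let $m$ be the number of dominant indices, and let $w$ be the largest $v_{pq}$ with $p,q$ dominant. Let $\delta_*(\eta)$ be the input margin of $\{A_i-(\lambda+\eta)I\}$. Then*
$$\lim_{\eta\downarrow0}\eta\log\frac1{\delta_*(\eta)}=\lim_{\delta\downarrow0}(\Lambda(\delta)-\lambda)\log\frac1\delta=\kappa,\qquad \frac w4\le\kappa\le\frac{(m-1)w}2,$$
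*where $\kappa$ is the value (6.3) of an optimal switching problem for Brownian motion. If $w=0$, there is a constant $C$ with $\eta^C\le\delta_*(\eta)\le\eta$ for all small $\eta$.*

Both bounds for $\kappa$ are attained: the lower by diagonal $2\times2$ families, and the upper by the families of Theorem 1.3(1).

**Remark 1.5.** The averaged system $\dot x=\bar Ax$ tolerates perturbations of order $\eta^n$. By Theorem 1.4, random switching makes the margin exponentially small precisely when two dominant weights differ. This case arises naturally. If a positive vector $\vec\alpha$ minimizes $\lambda$, then either two dominant weights differ or the dominant weight is constant, since otherwise $\lambda$ is locally a nonconstant linear function of $\vec\alpha$.

**Remark 1.6.** For switching intervals of length $h$, a change of time turns the exponent in (1.3) into $-(r-1)hv/(2\eta)$, with $C$ depending also on $h$.

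We now compare these results with earlier work. The proof in [4] rests on the Liao-type exponents of Dai, Huang and Xiao [5]. For diagonal systems, [5, Theorem 3.1] gives a margin that is exponentially small in the length of the averaging blocks. If $w>0$, equal blocks must have length at least of order $\eta^{-2}$, so that method yields $\exp(-C/\eta^2)$. Passing from probability $1-\varepsilon$ to probability one needs only a standard subadditivity argument; the substance of Theorem 1.2 is the bound (1.3).

Amenable Lie algebras were singled out by Agrachev and Liberzon [1] for arbitrary switching between Hurwitz modes, and Theorem 1.3(2) is modelled on their converse. Examples of instability with a Hurwitz average are known for Markov switching [10].

Corrections of order $1/\log(1/\delta)$ are well known for the $2\times2$ transfer matrix of the random field Ising chain. For that particular perturbation, Giacomin and Greenblatt [7] and Collin, Giacomin, Greenblatt and Hu [2] obtained expansions finer than ours. For perturbations of the law of i.i.d. matrices, log-Hölder bounds were proved by Tall and Viana [17] in dimension two, and by Liu and Viana [11] for semisimple laws with one-point spectrum. Our results hold in every dimension, allow nonlinear and anticipating perturbations, and give the sharp constant.

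Several ideas in the proofs come from elsewhere. Lemma 2.1 is a quantitative form of Millionshchikov's rotation method [12]. The walks of Section 4 are discrete relatives of Brownian motions with one-sided reflection [18] and of the periodic O'Connell–Yor polymer [3]. Our use of a corrector was suggested by work on periodic growth models such as [8]. Circular parking is due to Pollak (see [15]), and the polynomials $\pi_p$ below are, up to normalization, those of Pitman and Stanley [16].

Section 2 establishes the threshold property of $\delta_*$. Section 3 constructs frames and proves Theorem 1.3(2). Section 4 builds the Lyapunov function, and Section 5 uses it to prove Theorems 1.2 and 1.3(1). Theorem 1.4 is proved in Section 6. We close the introduction with a problem that we leave open.

**Question 1.7.** If $\kappa>0$ in Theorem 1.4, is $e^{\kappa/\eta}\delta_*(\eta)$ always bounded away from $0$ and $\infty$ as $\eta\downarrow0$?

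## 2. Lyapunov exponents for perturbed switching systems

In this section $\mathcal A$ is any family with $\|A_i\|\le M$. By Gronwall's inequality, $\log\|x(t)\|$ is $(M+\delta)$-Lipschitz along a nonzero $\delta$-trajectory. For integers $k,l$ we have $G_\delta(\iota,k+l)\le G_\delta(\theta^k\iota,l)G_\delta(\iota,k)$. Kingman's theorem therefore gives the limit in (1.2), and
$$\Lambda(\delta)=\lim_{k\to\infty}\frac1k\mathbb E\log G_\delta(\cdot,k)=\inf_{k\ge1}\frac1k\mathbb E\log G_\delta(\cdot,k).\tag{2.1}$$
Multiplying trajectories by $e^{\epsilon t}$ shows that $\Lambda(\delta+\epsilon)\ge\Lambda(\delta)+\epsilon$ for $\epsilon\ge0$. In the same way, adding $cI$ to every $A_i$ adds $c$ to $\Lambda$.

**Lemma 2.1.** *Let $\delta\ge0$, $0<\epsilon\le1$ and $c=\frac14e^{-2(M+\delta)}$. For every $\iota$ and all integers $0=t_0<t_1<\cdots$, there is a $(\delta+\epsilon)$-trajectory with $\|x(0)\|=1$ and*
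$$\|x(t_{j+1})\|\ge c\,\epsilon\,G_\delta(\theta^{t_j}\iota,t_{j+1}-t_j)\,\|x(t_j)\|\qquad(j\ge0).$$

*Proof.* Suppose that $x$ is defined up to $t_j$. On $[t_j,t_{j+1}]$ choose a $\delta$-trajectory $y$ with $\|y(t_j)\|=1$ that attains at least half of the supremum. It solves the linear system $\dot y=(A_{\sigma_\iota}+Q)y$, where $Q=(\dot y-A_{\sigma_\iota}y)y^{\mathrm T}/\|y\|^2$ has norm at most $\delta$. Let $z$ solve the same system with $z(t_j)=x(t_j)$, and set
$$x(t)=z(t)\pm2c\epsilon\min\{t-t_j,1\}\,\|x(t_j)\|\,y(t).$$
After time $t_j+1$, the function $x$ solves this linear system. Before that time its defect is at most $\frac\epsilon2e^{-(M+\delta)}\|x(t_j)\|$, while $\|x(t)\|\ge\frac12e^{-(M+\delta)}\|x(t_j)\|$. So $x$ is a $(\delta+\epsilon)$-trajectory. By the triangle inequality, one of the two signs gives the required bound. ∎

Taking $t_j=jT$ and applying the law of large numbers, we obtain
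$$\Lambda(\delta+\epsilon)\ge\frac1T\big(\mathbb E\log G_\delta(\cdot,T)+\log(c\epsilon)\big)\qquad(T\in\mathbb N).\tag{2.2}$$

**Proposition 2.2.** *There is a Borel set $W$ with $\mathbb P(W)=1$ such that the following hold for all $\iota\in W$. If $\delta<\delta_*$, then $G_\delta(\iota,t)$ tends to zero exponentially. If $\delta>\delta_*$, then some $\delta$-trajectory grows exponentially.*

*Proof.* Let $W$ be the set on which the limit (1.2), and the law of large numbers for $(\log G_\delta(\theta^{jT}\iota,T))_{j\ge0}$, hold for all rational $\delta$ and all $T\in\mathbb N$. If $\delta<\delta_*$, compare with a rational number in $(\delta,\delta_*)$.

If $\delta>\delta_*$, take a rational $\delta'\in(\delta_*,\delta)$. Then $\Lambda(\delta')>0$, because $\Lambda$ is strictly increasing. Apply Lemma 2.1 to $\delta'$ with $\epsilon=\min\{1,\delta-\delta'\}$ and $t_j=jT$. By (2.1), the resulting trajectory grows at rate at least $\Lambda(\delta')+T^{-1}\log(c\epsilon)$, which is positive for large $T$. ∎

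## 3. Triangularization and the Lie-algebraic condition

The following structure result is standard; compare [1].

**Lemma 3.1.** *A Lie algebra $\mathfrak g\subset\mathbb R^{n\times n}$ is amenable if and only if every composition factor of the $\mathfrak g$-module $\mathbb R^n$ has an inner product in which each element of $\mathfrak g$ acts as a scalar plus a skew-symmetric operator. In particular, amenable families have real frames. Solvable families have unitary frames with $r=n$.*

*Proof.* Let $\mathfrak g$ be amenable. Its image on an irreducible factor is the direct sum of its center $\mathfrak z$ and a semisimple ideal $\mathfrak s$ [9, Chapter III]. As a semisimple quotient of $\mathfrak g$, the algebra $\mathfrak s$ is compact. By Weyl's theorem it generates a compact group. By Schur's lemma, $I$ and $\mathfrak z$ generate a field isomorphic to $\mathbb R$ or $\mathbb C$. The elements of modulus one in this field form a second compact group, which commutes with the first. Averaging an inner product over both groups gives the required one.

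Conversely, taking the skew parts on all factors is a homomorphism from $\mathfrak g$ into a compact Lie algebra, and its kernel is solvable. It embeds a Levi subalgebra, which is therefore compact.

In the solvable case, Lie's theorem gives an invariant complete flag in $\mathbb C^n$. An orthonormal basis adapted to this flag gives the frame. ∎

In any frame, the $p$th diagonal block of $\Phi_\iota(t,s)$ is a unitary matrix times $e^{S_p(t)-S_p(s)}$, where $S_p(t)=\int_0^ta_p(\sigma_\iota(s))\,ds$. Since the norm dominates the spectral radius,
$$\log\|\Phi_\iota(t,s)\|\ge S_p(t)-S_p(s),\qquad\text{and hence}\quad\Lambda(0)\ge\lambda.\tag{3.1}$$
In particular, $\delta_*\le\eta$ when $\lambda=-\eta<0$.

We shall use Furstenberg's theorem [6] in the following form. An i.i.d. product of finitely many real matrices of determinant one has positive top exponent if the closed group they generate is noncompact and preserves no nonempty finite union of proper nonzero subspaces.

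*Proof of Theorem 1.3(2).* Let $X_1,\dots,X_d$ be a basis of the algebra $\mathfrak g$, and let $E$ be a composition factor on which the condition of Lemma 3.1 fails. Consider the uniform distribution on the matrices $sX_j$ with $s\in\{\pm1,\pm\sqrt2\}$. Its mean is zero.

Let $\hat X_j$ be the traceless part of the action of $X_j$ on $E$. The closed group generated by the $e^{s\hat X_j}$ contains $e^{t\hat X_j}$ for all real $t$, and so it is connected. It is noncompact by the choice of $E$. If it preserved a finite union of proper nonzero subspaces, then by connectedness it would preserve each maximal member, contrary to irreducibility.

Furstenberg's theorem thus gives a positive exponent for the traceless parts. The traces have mean zero, so the family $\{sX_j\}$ has $\Lambda(0)>0$. For small $\eta>0$ the same holds for $\{sX_j-\eta I\}$. This family spans $\mathfrak g$ and has mean $-\eta I$. ∎

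## 4. A Lyapunov function for reflected walks

In this section we compute the speed of the walks that will control the logarithms of the block norms.

Fix $r\ge2$ and $L\ge1$. For $V\in\mathbb R^r$ put
$$Z_p=V_p-V_{p+1}\quad(p<r),\qquad Z_r=V_r-V_1+L,$$
and let $D_L=\{V:Z_p\ge0\text{ for all }p\}$. The set $D_L$ is convex, and on it $z=Z/L$ is a probability vector. The indices $p\pm1$ are read modulo $r$.

### 4.1. The parking polynomial

**Lemma 4.1.** *There are polynomials $U$ and $\mu_{pq}=\mu_{qp}$ $(p\ne q)$ on $\mathbb R^r$ with the following properties on $D_L$.*

1. *$\mu_{pq}\ge0$, $\sum_{p<q}\mu_{pq}=1$, and*
$$\nabla^2U[h,h]=\frac{r-1}L\sum_{p<q}\mu_{pq}(h_p-h_q)^2\qquad(h\in\mathbb R^r).$$
2. *$0\le\partial_pU\le(r-1)\mu_{p,p+1}Z_p/L+r^2Z_p^2/L^2$.*
3. *$U-V_1$ is bounded, and the third derivatives of $U$ are bounded by $C(r)L^{-2}$.*

*Proof.* Arrange $r$ parking spots on a circle, with gap $p$ between spots $p$ and $p+1$. A car entering at gap $p$ takes the first free spot among $p+1,p+2,\dots$.

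The set of occupied spots does not depend on the order of the cars. To see this, consider two consecutive cars. If their first free spots differ, each takes its own in either order. If these spots coincide, the two cars take that spot and the next free one.

Give a sequence of gaps $(g_1,\dots,g_k)$ the weight $z_{g_1}\cdots z_{g_k}$. Let $\pi_p(z)$ be the total weight of the sequences of $r-1$ cars that leave spot $p$ free. Let $\mu_{pq}(z)$ be the total weight of the sequences of $r-2$ cars that leave $p$ and $q$ free. On $D_L$, both $(\pi_p)$ and $(\mu_{pq})_{p<q}$ are probability vectors.

By independence of the order, $\partial\pi_q/\partial z_g$ equals $r-1$ times the weight of those sequences of $r-2$ cars that leave $q$ free after one more car enters at gap $g$. Also
$$\frac{\partial}{\partial V_p}=\frac1L\Big(\frac\partial{\partial z_p}-\frac\partial{\partial z_{p-1}}\Big).$$
A last car from gap $p$ and a last car from gap $p-1$ take the same spot unless $p$ is free. If the free spots are $p$ and $q$, the former leaves $p$ free and the latter leaves $q$ free. Hence
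$$\frac{\partial\pi_q}{\partial V_p}=-\frac{r-1}L\mu_{pq}\quad(q\ne p),\qquad \frac{\partial\pi_p}{\partial V_p}=\frac{r-1}L\sum_{q\ne p}\mu_{pq}.$$
This Jacobian is symmetric. So $\pi=\nabla U$ for a polynomial $U$, and (1) follows.

If spot $p$ stays free, no car passes it, so spot $p+1$ must be taken by a car from gap $p$. If there is exactly one such car, the other cars leave $p$ and $p+1$ free. These sequences have weight at most $(r-1)z_p\mu_{p,p+1}$. The sequences with two or more such cars have weight at most $r^2z_p^2$. This proves (2).

Since $\sum\pi_p=1$, the function $U-V_1$ is invariant under translation along $(1,\dots,1)$, and $D_L$ is compact modulo these translations. Finally, each derivative of $\pi(Z/L)$ produces a factor $1/L$. This proves (3). ∎

### 4.2. The speed of a reflected walk

**Proposition 4.2.** *Let $R,v>0$. Let $\xi(1),\xi(2),\dots$ be i.i.d. centered vectors in $\mathbb R^r$ with $|\xi_p|\le R$ and $v_{pq}:=\mathbb E(\xi_p-\xi_q)^2\le v$. For $k\ge0$, let $V(k)\in D_L$ be a function of $\xi(1),\dots,\xi(k)$, and suppose that*
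$$V(k)=V(k-1)+\xi(k)+K(k),\qquad 0\le K_p(k)\le Re^{-Z_p(V(k-1))}.$$
*Then every limit point $g$ of $\mathbb EV_1(k)/k$ satisfies*
$$g\le\frac{(r-1)v}{2L}+\frac C{L^2},\qquad C=C(r,R,v).$$
*If $v_{pq}=v$ for all $p\ne q$, then also $g\ge\frac{(r-1)v}{2L}-\frac C{L^2}$.*

*Proof.* Write $\langle X\rangle=\lim T^{-1}\sum_{k=1}^T\mathbb EX(k)$. The limit is taken along a subsequence that realizes $g$ and along which the finitely many bounded averages below converge. Functions of $V$ are evaluated at $V(k-1)$. Implied constants depend only on $r,R,v$.

Since $|V_p-V_1|\le L$ and $\xi$ is centered,
$$\langle K_p\rangle=g\in[0,R]\qquad\text{for every }p.\tag{4.1}$$
Expand $U(V(k))-U(V(k-1))$ to second order, and recall that $\xi(k)$ is independent of $V(k-1)$. Lemma 4.1 and (4.1) give
$$g=\sum_p\langle K_p\,\partial_pU\rangle+\frac{r-1}{2L}\sum_{p<q}v_{pq}\langle\mu_{pq}\rangle+O\Big(\frac gL+\frac1{L^2}\Big).\tag{4.2}$$
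By Lemma 4.1(2),
$$0\le K_p\,\partial_pU\le2r^2R\,Z_pe^{-Z_p}/L.\tag{4.3}$$
Every term on the right of (4.2) is therefore $O(1/L)$. So $g=O(1/L)$, and the error term in (4.2) is $O(L^{-2})$. The lower bound follows, because the first sum is nonnegative.

For the upper bound, note that an unordered pair occurs at most twice among the pairs $\{p,p+1\}$. Thus (4.2) gives
$$g\le\frac{(r-1)v}{2L}+\sum_p\Big\langle K_p\,\partial_pU-\frac{r-1}{4L}(v-v_{p,p+1})\mu_{p,p+1}\Big\rangle+O(L^{-2}).$$
It remains to bound each summand above by $O(L^{-2})$.

*Case 1: $v_{p,p+1}\le v/2$.* Choose $s_0=s_0(R,v)$ with $Rse^{-s}\le v/8$ for $s\ge s_0$. Then $Z_pK_p\le v/8+s_0K_p$. Also $Z_p^2K_p=O(1)$. Lemma 4.1(2) yields
$$K_p\,\partial_pU\le\frac{(r-1)v}{8L}\mu_{p,p+1}+\frac{(r-1)s_0}LK_p+O(L^{-2}).$$
The negative part of the summand cancels the first term. The second term has average $O(g/L)=O(L^{-2})$.

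*Case 2: $v_{p,p+1}>v/2$.* Put $\psi(k)=e^{-Z_p(V(k))/2}\in(0,1]$ and $\zeta=\xi_p(k)-\xi_{p+1}(k)$. In one step $Z_p$ increases by at most $\zeta+K_p$. Hence
$$\psi(k)\ge\psi(k-1)e^{-\zeta/2}-e^RK_p(k).$$
For $|s|\le R$ we have $e^s\ge1+s+\frac12e^{-R}s^2$, so $\mathbb Ee^{-\zeta/2}\ge1+e^{-R}v/16$. Averaging gives $\langle\psi\rangle\le16e^{2R}g/v=O(1/L)$. Now (4.3) gives $\langle K_p\,\partial_pU\rangle=O(\langle\psi\rangle/L)=O(L^{-2})$. ∎

We shall apply the proposition to the following walks. Define the monotone map $\mathcal R_L\colon\mathbb R^r\to D_L$ by
$$\mathcal R_L(X)_p=\max_q\big(X_q-L\,\mathbf 1_{q<p}\big)\ge X_p.$$
For $b\ge0$ let
$$V(0)=0,\qquad V(k)=\mathcal R_L\big(V(k-1)+\xi(k)+b\,e^{-Z(V(k-1))}\big),\tag{4.4}$$
where the exponential is taken coordinatewise. On $D_L$ we have
$$V_q\le V_p-Z_p\quad(q>p),\qquad V_q-L\le V_p-Z_p\quad(\text{all }q).\tag{4.5}$$
If $|\xi_p|\le R_0$, it follows that
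$$0\le K_p\le be^{-Z_p}+(2R_0+b-Z_p)^+\le(b+e^{2R_0+b})e^{-Z_p}.$$
So Proposition 4.2 applies to (4.4), with $R$ independent of $L$.

## 5. Stabilizability of quasilinear switched systems

We now compare the switched system with the walks (4.4), first from above and then from below.

### 5.1. Proof of Theorem 1.2

Normalize $\|\mathbb T\|=1$. Let $L=\log(1/\delta)\ge1$, and let $x$ be a $\delta$-trajectory with $\|x(0)\|=1$. Variation of constants gives
$$\|x(k)-e^{A_{\iota_k}}x(k-1)\|\le e^{M+1}\delta\,\|x(k-1)\|.\tag{5.1}$$
Let $y_p(k)$ be the norm of the $p$th block of $\mathbb Tx(k)$. Put $\xi_p(k)=a_p(\iota_k)-\bar a_p$. Each $a_p(i)$ is the real part of an eigenvalue of $A_i$, so $|a_p|\le M$ and $|\xi_p|\le2M$. With $C_0=Me^{2M+1}$, triangularity and (5.1) give
$$y_p(k)\le e^{\lambda+\xi_p(k)}\Big(y_p(k-1)+C_0\sum_{q>p}y_q(k-1)+C_0e^{-L}\sum_qy_q(k-1)\Big).$$

Let $V$ be the walk (4.4) with $b=2rC_0$. We claim that $y_p(k)\le e^{\lambda k+V_p(k)}$ for all $p$ and $k$. This holds for $k=0$. If it holds at $k-1$, then by (4.5), with $V$ and $Z$ taken at time $k-1$,
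$$y_p(k)\le e^{\lambda k+V_p+\xi_p(k)}\big(1+be^{-Z_p}\big)\le\exp\big(\lambda k+V_p+\xi_p(k)+be^{-Z_p}\big).$$
The last expression is at most $e^{\lambda k+V_p(k)}$, which proves the claim.

Hence $G_\delta(\iota,k)\le rMe^{\lambda k+V_1(k)}$. By (2.1) and Proposition 4.2,
$$\Lambda(\delta)\le\lambda+\frac{\kappa_0}L+\frac{C_1}{L^2},\qquad\kappa_0=\frac{(r-1)v}2,\quad C_1=C_1(r,M,v).$$
Take $C=\max\{1,C_1/\kappa_0\}$. For $L>C$, the right side is at most $\lambda+\kappa_0/(L-C)$. Letting $\delta\downarrow0$ and using (3.1) gives $\Lambda(0)=\lambda$. This proves (1).

If $\lambda=-\eta<0$, then $\Lambda(\delta)<0$ as soon as $L>C+\kappa_0/\eta$. This is (1.3), and Proposition 2.2 supplies the set $W$. ∎

### 5.2. Proof of Theorem 1.3(1)

Let $\rho=\sqrt{nv/2}$, $A_0=\sum_{p<n}e_pe_{p+1}^{\mathrm T}$ and
$$A_i=A_0+\rho\big(e_ie_i^{\mathrm T}-\tfrac1nI\big)-\eta I\qquad(i=1,\dots,n).$$
Then $\|A_i\|\le\rho+2$ and $\bar A=A_0-\eta I$. The centered weights are $\xi_p(k)=\rho(\mathbf 1_{\iota_k=p}-1/n)$, so $v_{pq}=2\rho^2/n=v$.

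Add the constant perturbation $\delta e_ne_1^{\mathrm T}$, and let $P=\exp(A_{\iota_k}+\delta e_ne_1^{\mathrm T})$. The exponential is entrywise monotone on matrices with nonnegative off-diagonal entries. Therefore
$$P_{pp}\ge e^{-\eta+\xi_p(k)},\qquad P\ge e^{-\eta-\rho}\exp(A_0+\delta e_ne_1^{\mathrm T})\quad\text{entrywise}.$$
Let $d\in\{0,\dots,n-1\}$ be congruent to $q-p$ modulo $n$. The $(p,q)$ entry of the last exponential is at least $\delta^{\mathbf 1_{q<p}}/d!$. With $\vartheta=e^{-2\rho}/n$, we obtain
$$P_{pq}\ge e^{-\eta+\xi_q(k)}\,\vartheta^{d}\,\delta^{\mathbf 1_{q<p}}\qquad\text{for all }p,q.$$

Take the solution with $x_p(0)=\vartheta^{-p}$, and put $X_p(k)=\eta k+\log(\vartheta^px_p(k))$. Then $X(0)=0$ and
$$X(k)\ge\mathcal R_L\big(X(k-1)+\xi(k)\big),\qquad L=\log\frac1{\vartheta^n\delta}.$$
So $X$ dominates the walk (4.4) with $b=0$. Put $\kappa_0=(n-1)v/2$. By the lower bound in Proposition 4.2, there are $C_1,C_2$ and $\delta_0\in(0,1)$, depending only on $n$ and $v$, such that
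$$\Lambda(\delta)\ge-\eta+\frac{\kappa_0}L-\frac{C_1}{L^2}\ge-\eta+\frac{\kappa_0}{\log(1/\delta)+C_2}\qquad(0<\delta\le\delta_0).$$
Hence $\min\{\delta_*,\delta_0\}\le e^{C_2-\kappa_0/\eta}$. Since $\delta_*\le\eta\le1$, we conclude that $\delta_*\le\delta_0^{-1}e^{C_2-\kappa_0/\eta}$. ∎

## 6. The exponential rate for an individual family

This section proves Theorem 1.4. After a scalar shift we may assume that $\lambda=0$. A real change of coordinates changes $\delta$ by a bounded factor and does not affect the assertions, so we may also assume that $\mathbb T=I$. Constants now depend on $\mathcal A$ and $\vec\alpha$.

### 6.1. Admissible words

Let $\mathcal S$ be the semigroup generated by the $e^{A_i}$. Its Zariski closure $\mathbf G$ in $GL_n(\mathbb R)$ is a group. We use three standard facts.

- The Zariski identity component $\mathbf G^0$ is irreducible, normal and of finite index, and $\mathcal S\cap\mathbf G^0$ is Zariski dense in it.
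- $\mathbf G=\mathbf G_u\rtimes\mathbf H$, where $\mathbf G_u\subset\mathbf G^0$ is unipotent and $\mathbf H$ acts completely reducibly [14].
- $\mathbf G$ contains the hyperbolic and elliptic parts, in the real Jordan decomposition, of each of its elements [13, §4.3].

The elements of $\mathbf G$ are block upper-triangular, and their diagonal blocks are similarities, because these conditions are Zariski closed. So the elements of $\mathbf G_u$ have identity diagonal blocks. By choosing $\mathbf H$-invariant complements in the flag, we change coordinates so that $\mathbf H$ is block diagonal. This does not alter the diagonal blocks.

Let $\mathfrak B$ be the linear span of $\mathbf G^0$, which is an algebra. Let $\mathfrak J$ be its ideal of strictly block upper-triangular elements. Both are normalized by $\mathbf G$, and $\mathfrak J^r=0$. Each $g\in\mathcal S$ factors as
$$g=(I+X)\,d(g)\,o(g),\qquad X\in\mathfrak J,\quad d(g),o(g)\in\mathbf G.\tag{6.1}$$
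Here $o(g)$ is block diagonal and orthogonal, and $d(g)$ acts on block $p$ as a scalar $\chi_p(g)>0$. For $g=\Phi_\iota(t,s)$ we have $\log\chi_p(g)=S_p(t)-S_p(s)$.

Let $P_p$ be the coordinate projection onto all blocks $q$ with $a_q=a_p$. Suitable powers of the $d(e^{A_i})$ lie in $\mathbf G^0$ and separate distinct weights. Hence $P_p\in\mathfrak B$.

Call a word $p_1>\dots>p_k$ *admissible* if
$$P_{p_k}\mathfrak JP_{p_{k-1}}\cdots\mathfrak JP_{p_1}\ne0.$$
One-letter words are admissible, and so are nonempty subsequences of admissible words. By block multiplication, any sequence of indices for which this product is nonzero has the same sequence of weights as some admissible word. Let $\mathcal W$ be the set of admissible words all of whose letters are dominant.

### 6.2. An optimal switching problem

For a continuous function $f=(f_p)$ indexed by the dominant $p$, define the last passage value
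$$F_f(s,t)=\max_{(p_1,\dots,p_k)\in\mathcal W}\ \max_{s=s_0\le\dots\le s_k=t}\ \sum_{j=1}^k\big(f_{p_j}(s_j)-f_{p_j}(s_{j-1})\big).$$
For $L>0$ put
$$Y_f(T,L)=\sup_{J\ge1}\ \sup_{0=t_0<\dots<t_J=T}\ \sum_{j=1}^J\big(F_f(t_{j-1},t_j)-L\big).$$
Thus one may follow a word of $\mathcal W$ at no charge, and each new word costs $L$.

We have $F_f(s,t')\le F_f(s,t)+F_f(t,t')$ for $s\le t\le t'$. Suppose that $f$ is random, with increments that are stationary under integer shifts, and that $y(T)=\mathbb EY_f(T,L)$ is finite. Then on the integers $y$ is superadditive and $y+L$ is subadditive. Hence
$$\frac{y(T)}T\le\lim_{T'\to\infty}\frac{y(T')}{T'}\le\frac{y(T)+L}T.\tag{6.2}$$
Let $\mathsf B$ be a centered Brownian motion whose covariance is that of the dominant weights $a_p(\iota_1)$. We define
$$\kappa=\lim_{\tau\to\infty}\frac1\tau\,\mathbb EY_{\mathsf B}(\tau,1).\tag{6.3}$$
The expectations are finite by the next lemma.

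**Lemma 6.1.** *Fix $\tau\in\mathbb N$. Let $L\to\infty$, $T=\lfloor\tau L^2\rfloor$ and $L'/L\to1$. Then $Y_S(T,L')/L$ has bounded second moments, and its mean tends to $\mathbb EY_{\mathsf B}(\tau,1)$. Moreover $w/4\le\kappa\le(m-1)w/2$.*

*Proof.* Let $\ell>0$, and suppose that $[0,\tau]$ is covered by $\nu$ intervals on each of which every $f_p$ oscillates by less than $\ell/(3r)$. Then $|F_f|<\ell/3$ inside each of these intervals. If three consecutive partition points lie in one of them, deleting the middle point increases the sum defining $Y_f(\tau,\ell)$. So only partitions with at most $2\nu$ points matter. It follows that $Y_f(\tau,\ell)$ is continuous in $(f,\ell)$, with the uniform norm on $f$.

Donsker's theorem now gives convergence in law. Changing one letter of $\iota$ changes $Y_S(T,L')$ by at most $2M$, so its variance is $O(T)$ by the Efron–Stein inequality. A tight family with bounded variances has bounded second moments. Hence the means converge.

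Together with (6.2), this shows that
$$\kappa=\lim_{L\to\infty}L\lim_{T\to\infty}\frac1T\mathbb EY_S(T,L).$$
The same holds for any nonempty set of decreasing words in dominant letters that is closed under nonempty subsequences, and the value is monotone in this set. Since $S$ is linear between integers, integer switching times suffice when $T$ is an integer.

If $w=0$, then $Y_S(T,L)=S_p(T)-L$ for dominant $p$, so $\kappa=0$. Now let $w>0$.

Enlarge $\mathcal W$ to all decreasing words in the $m$ dominant letters. Then $Y_S(T,L)+L$ is the maximum, over sequences $p(1),\dots,p(T)$ of dominant letters, of
$$\sum_ka_{p(k)}(\iota_k)-L\,\#\{k:p(k)<p(k+1)\}.$$
This maximum is $V_1(T)$ for the walk (4.4) with $m$ coordinates and $b=0$. Proposition 4.2 gives $\kappa\le(m-1)w/2$.

Next shrink $\mathcal W$ to two one-letter words $p,q$ with $v_{pq}=w$. Every change of letter now costs $L$. The numbers of ascents and descents differ by at most one. So, up to an error of at most $L$, we may charge $2L$ for ascents and nothing for descents. Proposition 4.2, with two coordinates and $2L$ in place of $L$, gives the value $w/4$. ∎

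### 6.3. The upper estimate

Let $0\le s<t\le T$ be integers, with $T\ge2$. Substitute (6.1) for each factor $e^{A_{\iota_k}}$ of $\Phi_\iota(t,s)$ and expand. Terms with $r$ or more factors from $\mathfrak J$ vanish. In the remaining $O(T^r)$ terms, split each block-diagonal factor according to the distinct weights. The orthogonal parts commute with the $P_p$ and normalize $\mathfrak J$, so only admissible words contribute. Thus $\log\|\Phi_\iota(t,s)\|$ is at most $C\log T$ plus the last passage value over all admissible words.

If $q$ is dominant and $p$ is not, then $S_p-S_q$ has negative drift. By Hoeffding's inequality, outside an event of probability at most $1/T$, all increments of these differences in $[0,T]$ are at most $C\log T$. We may then delete the nondominant letters of a word and give their time intervals to a neighbouring dominant letter, or to any dominant letter if none remains. So, outside that event,
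$$\log\|\Phi_\iota(t,s)\|\le F_S(s,t)+C\log T\qquad(0\le s<t\le T).\tag{6.4}$$

Let $L=\log(1/\delta)\ge1$. By (5.1), a $\delta$-trajectory satisfies $x(k)=(I+E_k)e^{A_{\iota_k}}x(k-1)$ with $\|E_k\|\le C\delta$. Expanding the product gives
$$G_\delta(\iota,T)\le C\sum_{0=t_0<\dots<t_J=T}(C\delta)^{J-1}\prod_{j=1}^J\|\Phi_\iota(t_j,t_{j-1})\|,$$
where the sum runs over all partitions with integer points.

Let $L'=L-C'\log T$ with $C'$ a large constant, and suppose that $L'>0$. When (6.4) holds, each summand is at most $T^{-J}\exp(L+Y_S(T,L'))$. There are at most $T^{J-1}/(J-1)!$ partitions with $J$ parts. On the exceptional event, $\log G_\delta-Y_S(T,L')-L\le CT$. Therefore (2.1) gives
$$\Lambda(\delta)\le\frac1T\big(\mathbb EY_S(T,L')+L+C\big).\tag{6.5}$$

### 6.4. The lower estimate

We must rule out cancellation between the terms of the expansion above.

**Lemma 6.2.** *For every $\epsilon>0$,*
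$$\mathbb P\big(\log\|\Phi_\iota(T,0)\|<F_S(0,T)-\epsilon\sqrt T\big)\to0\qquad(T\to\infty).$$

*Proof.* By Donsker's theorem, the rescaled dominant walks are equicontinuous in probability. So it suffices to prove the assertion with $F_S(0,T)$ replaced by
$$\Sigma(\iota)=\sum_{j=1}^k\big(S_{p_j}(s_j)-S_{p_j}(s_{j-1})\big),\qquad s_j=\lfloor\gamma_jT\rfloor,$$
for a fixed word $(p_1,\dots,p_k)\in\mathcal W$ and fixed $0=\gamma_0<\dots<\gamma_k=1$. For $k=1$ this follows from (3.1). Let $k\ge2$.

*Step 1.* For $g_1,\dots,g_k\in\mathcal S$, consider the multilinear map
$$\Theta(b_1,\dots,b_{k-1})=g_kb_{k-1}g_{k-1}\cdots b_1g_1$$
on $\mathfrak B^{k-1}$. We claim that $\|\Theta\|\ge c\prod_j\chi_{p_j}(g_j)$, with $c>0$ independent of the $g_j$.

Write $Q_j=P_{p_j}$ and $\mathfrak J^0=\mathfrak B$. Choose integers $\nu_0,\dots,\nu_k\ge0$ with the largest possible sum such that
$$\mathfrak J^{\nu_k}Q_k\mathfrak J^{\nu_{k-1}}\cdots Q_1\mathfrak J^{\nu_0}\ne0.$$
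Fix $X_j\in\mathfrak J^{\nu_j}$ with $\Pi=X_kQ_kX_{k-1}\cdots Q_1X_0\ne0$. Put $O_0=I$, $O_j=o(g_j)O_{j-1}$ and $X_j'=O_jX_jO_j^{-1}$. By (6.1),
$$O_j^{-1}Q_jg_jQ_jO_{j-1}\in\chi_{p_j}(g_j)\,(Q_j+Q_j\mathfrak J).$$
By maximality, every term with an additional factor from $\mathfrak J$ vanishes. Hence
$$X_k'(Q_kg_kQ_k)X_{k-1}'\cdots(Q_1g_1Q_1)X_0'=\prod_j\chi_{p_j}(g_j)\cdot O_k\Pi.$$
The left side equals $X_k'Q_k\,\Theta(b_1,\dots,b_{k-1})\,Q_1X_0'$ with $b_j=Q_{j+1}X_j'Q_j\in\mathfrak B$. Since $\|X_j'\|=\|X_j\|$ and $\|O_k\Pi\|=\|\Pi\|$, the claim follows.

*Step 2.* Let $D=\dim\mathfrak B$, and fix an integer $R\ge D$. Since $\mathbf G^0$ is irreducible, $\mathcal S\cap\mathbf G^0$ lies in no finite union of proper subspaces of $\mathfrak B$. So we can choose in it, one at a time, elements $b^{(1)},\dots,b^{(R)}$ of which any $D$ form a basis of $\mathfrak B$.

There is then $c_R>0$ such that every linear map $\phi$ from $\mathfrak B$ to a normed space satisfies $\|\phi(b^{(i)})\|\ge c_R\|\phi\|$ for all but fewer than $D$ indices $i$. Apply this to the variables of $\Theta$ in turn. For independent uniform indices $i_1,\dots,i_{k-1}$, we obtain with probability at least $1-kD/R$ that
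$$\|\Theta(b^{(i_1)},\dots,b^{(i_{k-1})})\|\ge c\,c_R^{k-1}\prod_j\chi_{p_j}(g_j).\tag{6.6}$$

*Step 3.* Each $b^{(i)}$ is the transition matrix of a finite string $\omega^{(i)}$ of letters. Let $l=\lfloor T^{1/4}\rfloor$. For $1\le j<k$, choose $s_j'$ uniformly in $\{s_j,\dots,s_j+l-1\}$, independently of everything else. Insert $\omega^{(i_j)}$ into $\iota$ after position $s_j'$, and call the resulting sequence $\iota'$.

A single such insertion of a string $\omega$ transforms $\mathbb P$ into the measure with density
$$\frac1{l\,\mathbb P([\omega])}\sum_{t=s_j}^{s_j+l-1}\mathbf 1\{\omega\text{ occurs starting at position }t+1\},$$
where $[\omega]$ is the cylinder of $\omega$. This density has mean one. Its variance is $O(1/l)$, because occurrences in disjoint positions are independent. Performing the insertions from right to left, we see that the law of $\iota'$ is within $o(1)$ of $\mathbb P$ in total variation.

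Take $g_j=\Phi_\iota(s_j',s_{j-1}')$, with $s_0'=0$ and $s_k'=T$. These matrices are independent of the indices $i_j$, and
$$\log\|\Phi_{\iota'}(T,0)\|=\log\|\Theta(b^{(i_1)},\dots,b^{(i_{k-1})})\|+O(1),\qquad \Sigma(\iota')=\sum_j\log\chi_{p_j}(g_j)+O(l).$$
By (6.6), the probability that $\log\|\Phi_\iota(T,0)\|<\Sigma(\iota)-\epsilon\sqrt T$ is at most $kD/R+o(1)$. Since $R$ is arbitrary, the lemma follows. ∎

### 6.5. Proof of Theorem 1.4

Fix $\tau\in\mathbb N$, and let $L=\log(1/\delta)\to\infty$ and $T=\lfloor\tau L^2\rfloor$. By (6.5), Lemma 6.1 and (6.2),
$$\limsup_{\delta\downarrow0}L\Lambda(\delta)\le\kappa+1/\tau.$$

For the reverse inequality, apply Lemma 2.1 with $(0,\delta)$ in place of $(\delta,\epsilon)$. For every partition with integer points it gives
$$\log G_\delta(\iota,T)\ge\sum_j\big(\log\|\Phi_\iota(t_j,t_{j-1})\|-L-C\big).$$
Fix $\epsilon>0$, and restrict the partitions to the grid $\{\lfloor jT/Q\rfloor:0\le j\le Q\}$. By equicontinuity, and the bound on the number of partition points in the proof of Lemma 6.1, we can choose $Q$ so that for all large $L$ this restriction lowers $Y_S(T,L)$ by at most $\epsilon L$ with probability at least $1-\epsilon$. For fixed $Q$, Lemma 6.2 applies to each of the finitely many intervals with endpoints in the grid. Hence
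$$\frac1L\big(Y_S(T,L)-\log G_\delta(\iota,T)\big)^+\to0\quad\text{in probability}.$$

By (3.1), this variable is at most $(Y_S(T,L)-S_p(T))^+/L$ for a dominant $p$. The latter has bounded second moments, so the convergence also holds in mean. Now (2.2) with $\epsilon=\delta$, Lemma 6.1 and (6.2) give
$$\liminf_{\delta\downarrow0}L\Lambda(2\delta)\ge\frac{\mathbb EY_{\mathsf B}(\tau,1)-1}\tau\ge\kappa-\frac2\tau.$$
Letting $\tau\to\infty$, we obtain $\Lambda(\delta)\log(1/\delta)\to\kappa$. The bounds for $\kappa$ were proved in Lemma 6.1.

The shifted family has exponent $\Lambda(\delta)-\eta$. For $\kappa'>0$ and $\delta=e^{-\kappa'/\eta}$, we have $\Lambda(\delta)/\eta\to\kappa/\kappa'$ as $\eta\downarrow0$. So for small $\eta$, $\delta_*(\eta)\ge\delta$ if $\kappa'>\kappa$, and $\delta_*(\eta)\le\delta$ if $\kappa'<\kappa$. Together with $\delta_*(\eta)\le\eta$, this gives $\eta\log(1/\delta_*(\eta))\to\kappa$.

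Finally, let $w=0$. Then $\mathbb EY_S(T,L')=-L'$. Taking $T=\lfloor\delta^{-1/(2C')}\rfloor$ in (6.5), we get
$$\Lambda(\delta)\le\frac{C'\log T+C}T\le\delta^c$$
for some $c>0$ and all small $\delta$. Hence $\delta_*(\eta)\ge\eta^{1/c}$ for small $\eta$. ∎
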